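# Reweighted Stochastic Learning with Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted Regularized Dual Averaging (RDA) promotes sparsity through an $l_1$ penalty whose weights are recomputed from the current iterate. Jumutc and Suykens bounded its regret by $\mathcal O(\sqrt T)$ under a monotonicity condition on the iterates. We show that the same regret can be made logarithmic. For arbitrary convex Lipschitz losses, such as the hinge loss, a randomly perturbed reweighted method attains regret $\mathcal O(\log T)$ with high probability. It needs no strong convexity, smoothness or condition on the iterates. Both the regret and the number of non-zeros in each iterate are bounded independently of the dimension. We prove that the logarithmic rate is optimal, and that the whole bound is optimal up to a universal factor in a range of small smoothing parameters. Randomization is necessary, since every deterministic method can be forced to incur regret $\Omega(\sqrt T)$. We also remove the monotonicity conditions from the original reweighted $l_1$- and $l_2$-RDA bounds.

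*Keywords:* linear SVMs, stochastic learning, reweighted $l_1$ penalty, sparsity, logarithmic regret.

## 1. Introduction

A linear classifier learned from a high-dimensional stream is easier to store and interpret when most of its coefficients vanish. Reweighting encourages this by dividing the penalty on each coefficient by its current magnitude, so that the penalty at the current iterate approximates the number of non-zeros. Jumutc and Suykens [1] combined this idea with Regularized Dual Averaging [2, 3]. They proved regret bounds of order $\sqrt T$ for a reweighted $l_1$ penalty and of order $\log T$ for a strongly convex reweighted $l_2$ penalty. All of their bounds assume that the penalty $\psi_t$ satisfies $\psi_t(w_t)-\psi_t(w_{t+1})\le\nu/t$ along the run, for some $\nu\ge0$.

Since the $l_1$ objective is not strongly convex, one might expect $\sqrt T$ to be the right rate. Our main result is that the right rate is $\log T$. The weights decrease as the coefficients grow, so a randomly drawn iterate receives weights that favour it over an independent draw from the same distribution. This gives a negative term in the regret, which pays for almost all of the instability of the learner.

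For $G$-Lipschitz losses, comparators of norm at most $B$, penalty level $\lambda$ and smoothing parameter $\epsilon$, we obtain regret
$$
\mathcal O\Big(\frac{G^2}{\lambda}\Big(B+\frac{G\epsilon^2}{\lambda}\Big)^2\log T\Big)
$$
in every dimension. The price is computational: the new method solves a convex program in each round, whereas RDA has a closed-form update.

Section 2 reviews earlier results. Section 3.1 fixes the setting. Sections 3.2 and 3.3 give unconditional bounds for the original methods, and Sections 3.4 and 3.5 present the perturbed method and the main theorem. Section 4 contains the lower bounds and Section 5 concludes. Proofs are in the appendices.

## 2. Related work

Candès, Wakin and Boyd [4] interpreted $l_1$ reweighting as majorization-minimization of a log-sum penalty, and we use their tangent inequality. Mairal [5] developed stochastic majorization-minimization, including an online reweighting scheme, with asymptotic stationarity guarantees in the non-convex case.

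The closest work is [1], whose regret criterion we keep. General analyses of follow-the-regularized-leader [6, 7] allow time-varying penalties and give $\sqrt T$ rates for convex Lipschitz objectives. Hou, Li and Shi [8] treat time-varying penalties, including iterate-dependent $l_1$ weights, by a proximal gradient method. For a fixed comparator they obtain $\mathcal O(\sqrt T)$, and $\mathcal O(\log T)$ under strong convexity. Their constants involve the subgradients of the penalty, whose norm here can reach $\lambda\sqrt d/\epsilon$. Farina and Perdomo [9] study losses that depend on the deployed model, with fast rates under curvature assumptions such as exp-concavity. We know of no earlier $o(\sqrt T)$ bound on the reweighted $l_1$ regret for general convex Lipschitz losses.

Our algorithm belongs to the follow-the-perturbed-leader family [10]. For non-linear Lipschitz losses this family has dimension-dependent $\sqrt T$ guarantees [11], which improve when the cumulative loss is strongly convex [12]. We borrow the view of perturbation as smoothing from [13], and the replacement of a worst-case direction by random signs from [14]. Negative quadratic terms are a known source of fast rates for curved losses [15, 16] and in prediction with abstention [17]. Here the negative term comes from the reweighting itself. To remove the dimension we use small certificates, a notion from decision-tree complexity [18].

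## 3. Reweighted Methods

### 3.1. Problem statement

We write $\|\cdot\|$ for the Euclidean norm, $|w|$ for the vector of absolute values, and $\mathcal W=\{w\in\mathbb R^d:\|w\|\le B\}$. In round $t$ the learner chooses $w_t$ and then observes a convex $G$-Lipschitz loss $f_t:\mathbb R^d\to\mathbb R$. The main example is $f_t(w)=\max\{0,1-y_t\langle w,x_t\rangle\}$ with $\|x_t\|\le G$.

The loss may depend on all earlier rounds, but not on the fresh randomness that the learner uses in round $t$. This covers independent observations as well as arbitrary fixed sequences.

For $\lambda,\epsilon>0$ define
$$
\theta_i(w)=\frac{\lambda}{|w_i|+\epsilon},\qquad \psi_t(w)=\langle\theta(w_t),|w|\rangle,\qquad \phi_t=f_t+\psi_t. \tag{1}
$$
Following Eq. (7) of [1], the regret against $u$ is
$$
\mathbf R_T(u)=\sum_{t=1}^T\big(\phi_t(w_t)-\phi_t(u)\big). \tag{2}
$$
We use Eq. (1) in the first round too, whereas [1] starts from $w_1=0$ with unit weights. For given iterates, this changes Eq. (2) by a term independent of $T$.

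If $\lambda\ge G\epsilon$, the constant choice $w_t=0$ has non-positive regret, because $f_t(0)-f_t(u)\le(\lambda/\epsilon)\|u\|_1$. The case of interest is therefore $\epsilon>\lambda/G$.

The weights are the slopes of the log-sum penalty $P(w)=\lambda\sum_i\log(1+|w_i|/\epsilon)$. Concavity of the logarithm gives
$$
\langle\theta(w),|w|-|v|\rangle\le P(w)-P(v)\qquad\text{for all }w,v. \tag{3}
$$

### 3.2. Reweighted Regularized Dual Averaging

The methods of [1] start at $w_1=0$, take $g_t\in\partial f_t(w_t)$ and set
$$
w_{t+1}=\arg\min_w\Big\{\sum_{\tau=1}^t\big(\langle g_\tau,w\rangle+\psi_\tau(w)\big)+\beta_th(w)\Big\}, \tag{4}
$$
where $h(w)=\frac12\|w\|^2+\rho\|w\|_1$ and $\rho\ge0$. Reweighted $l_1$-RDA uses Eq. (1) and $\beta_t=\gamma\sqrt t$. Reweighted $l_2$-RDA, as defined in Eq. (11) of [1], uses $\beta_t=0$ and replaces the penalty in Eqs. (2) and (4) by
$$
\psi_t(w)=\lambda\|w\|^2+\sum_i\frac{w_i^2}{w_{t,i}^2+\epsilon}. \tag{5}
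$$

### 3.3. Analysis for the Reweighted RDA methods

We first show that these methods need no condition on their iterates.

**Theorem 1.** *Let $\{w_t\}$ be generated by Eq. (4), with minimization over $\mathbb R^d$ or over $\mathcal W$. For every $T\ge1$ and every feasible $u$:*

*(a) reweighted $l_1$-RDA satisfies $\mathbf R_T(u)\le\big(\gamma h(u)+G^2/\gamma\big)\sqrt T$;*

*(b) reweighted $l_2$-RDA satisfies $\mathbf R_T(u)\le\frac{G^2}{4\lambda}(3+\log T)$.*

*With unit weights in the first round, both bounds hold up to an additive term determined by $w_2$.*

Part (a) is the bound of Theorem 1 in [1] without its monotonicity hypothesis. The individual differences $\psi_t(w_t)-\psi_t(w_{t+1})$ can be positive, but Eq. (3) shows that their sum is not. Section 4 shows that no deterministic method improves on the rate in (a). From now on we consider only the $l_1$ penalty in Eq. (1).

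### 3.4. Perturbed Reweighted $l_1$ Algorithm

We change Eq. (4) in two main ways. We keep the losses themselves in place of their linearizations, and we add a random linear term. Define
$$
\kappa=\frac{GB}{\lambda}+\Big(\frac{G\epsilon}{\lambda}\Big)^2,\qquad s_n=\min\Big\{\frac n{8\kappa},\sqrt n\Big\},\qquad p(a)=\frac{315}{256}(1-a^2)_+^4. \tag{6}
$$
The function $p$ is a three times continuously differentiable probability density supported on $[-1,1]$.

**Algorithm 1: Perturbed Reweighted $l_1$ Learning**

**Data:** $G,B,\lambda>0$ and $\epsilon\ge\lambda/G$.

For $t=1,2,\dots$:

1. Draw a fresh vector $\zeta_t$ with independent coordinates of density $p$.
2. Choose
$$
w_t=\arg\min_{w\in\mathcal W}\Big\{\sum_{\tau<t}\phi_\tau(w)+\frac{2G^2}{\lambda}\|w\|^2-Gs_{t-1}\langle\zeta_t,w\rangle\Big\}.
$$
3. Observe $f_t$, compute $\theta(w_t)$ and form $\phi_t$ by Eq. (1).

The algorithm does not need to know the horizon. Its quadratic term is fixed and is not part of the regret. For the hinge loss, step 2 is a weighted elastic-net SVM with a linear term, which can be written as a second-order cone program. The perturbation always stays below the accumulated $l_1$ weights, so exact zeros survive.

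### 3.5. Analysis for the Perturbed Reweighted $l_1$ method

The following is our main result.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\{w_t\}$ be generated by Algorithm 1, in any dimension, on convex $G$-Lipschitz losses. Then every $w_t$ has at most $4\kappa$ non-zero coordinates. For each $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$
\max_{u\in\mathcal W}\mathbf R_T(u)\le C\lambda\kappa^2\Big(\log\Big(2+\frac T{\kappa^2}\Big)+\log\frac1\delta\Big). \tag{7}
$$
*Moreover, $\mathbb E\max_{u\in\mathcal W}\mathbf R_T(u)\le C\lambda\kappa^2\log(2+T/\kappa^2)$.*

The proof starts from the following identity for independent, identically distributed $w$ and $v$:
$$
\mathbb E\langle\theta(w),|w|-|v|\rangle=-\frac\lambda2\,\mathbb EQ(w,v),\qquad Q(w,v)=\sum_i\frac{(|w_i|-|v_i|)^2}{(|w_i|+\epsilon)(|v_i|+\epsilon)}. \tag{8}
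$$
To verify it, exchange $w$ and $v$ on the left and average the two expressions.

Let $q_t$ be the value of $\mathbb EQ$ for two independent draws of $w_t$. We show that, after an initial phase, perturbation and instability together cost at most $\lambda\big(q_t/4+C\kappa\sqrt{q_t/t}+C\kappa^2/t\big)$ in round $t$. Eq. (8) returns $\lambda q_t/2$. The balance is $\mathcal O(\lambda\kappa^2/t)$, whatever the value of $q_t$. Appendix B gives the full argument.

## 4. Lower bounds

The next theorem shows that both the randomization and the logarithm are needed. It uses the hinge losses $\max\{0,GB/2-y_t\langle w,x_t\rangle\}$ with $\|x_t\|\le G$, which have the usual unit margin when $GB=2$. The learner may choose any point of $\mathbb R^d$.

**Theorem 3.** *Let $\epsilon\ge10\lambda/G$, $d\ge1$ and $T\ge1$.*

*(a) For every deterministic method there is a fixed sequence of such losses with*
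$$
\max_{u\in\mathcal W}\mathbf R_T(u)\ge\frac{GB}{14}\sqrt T.
$$
*(b) For every randomized method there are a distribution of independent, identically distributed observations and a point $u\in\mathcal W$ with*
$$
\mathbb E\,\mathbf R_T(u)\ge\frac{G^2(B+\epsilon)^2}{1068\,\lambda}\log(1+c^2T),\qquad c=\frac{2\lambda B}{G(B+\epsilon)^2}.
$$

For small $\epsilon$, where the penalty is closest to $l_0$, the upper and lower bounds agree in all parameters.

**Corollary 1.** *Let $10\lambda/G\le\epsilon\le\sqrt{\lambda B/G}$ and $T\ge(GB/\lambda)^2$. In every dimension, the minimax value of $\mathbb E\max_{u\in\mathcal W}\mathbf R_T(u)$ over convex $G$-Lipschitz losses is, up to universal factors, $GB\sqrt T$ for deterministic methods and*
$$
\frac{G^2B^2}{\lambda}\log\Big(1+\frac{\lambda^2T}{G^2B^2}\Big)
$$
*for randomized methods.*

Both statements are proved in Appendix C.

## 5. Conclusion

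The reweighted $l_1$ regret has optimal rate $\sqrt T$ for deterministic learners and $\log T$ for randomized learners. Reweighted RDA attains the first rate with no assumption on its trajectory. A perturbed method attains the second with sparse iterates and no dependence on the dimension.

As in [1], these guarantees compare learner and comparator under the same weights. They do not assert global optimality for the non-convex log-sum or $l_0$ objective. We leave two questions open: the optimal coefficient of $\log T$ when $\epsilon>\sqrt{\lambda B/G}$, and whether one subgradient per round suffices for logarithmic regret.

## Appendix A

### Proof of Theorem 1

Let $H_t$ be the objective in Eq. (4), with $\beta_0=\gamma$ in (a) and $\beta_0=0$ in (b). It is $\mu_t$-strongly convex, where $\mu_t=\beta_t$ in (a) and $\mu_t=2\lambda t$ in (b). Since $w_t$ minimizes $H_{t-1}$, $h\ge0$ and $\beta_t\ge\beta_{t-1}$,
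$$
H_t(w_{t+1})-H_{t-1}(w_t)\ge\frac{\mu_{t-1}}2\|w_{t+1}-w_t\|^2+\langle g_t,w_{t+1}\rangle+\psi_t(w_{t+1}).
$$
Sum over $t$ and use $H_0(w_1)=0$, $H_T(w_{T+1})\le H_T(u)$ and the convexity of $f_t$. This gives the standard inequality (cf. [6, 7])
$$
\begin{aligned}
\mathbf R_T(u)\le\beta_Th(u)&+\sum_{t=1}^T\Big(\langle g_t,w_t-w_{t+1}\rangle-\frac{\mu_{t-1}}2\|w_t-w_{t+1}\|^2\Big)\\
&+\sum_{t=1}^T\big(\psi_t(w_t)-\psi_t(w_{t+1})\big).
\end{aligned}
$$

In (a), Eq. (3) bounds each term of the last sum by $P(w_t)-P(w_{t+1})$. In (b), concavity of the logarithm gives the same bound with $P(w)=\lambda\|w\|^2+\sum_i\log(1+w_i^2/\epsilon)$. The last sum is therefore at most $-P(w_{T+1})\le0$. With unit initial weights we telescope from $t=2$, and the sum is at most $P(w_2)-\psi_1(w_2)$.

Each term of the first sum is at most $G^2/(2\mu_{t-1})$ when $\mu_{t-1}>0$. Part (a) now follows from $1+\sum_{t<T}t^{-1/2}\le2\sqrt T$.

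In (b), optimality of $w_2$ gives $\langle g_1+\nabla\psi_1(w_2),w_2\rangle\le0$, so $\|w_2\|\le G/(2\lambda)$. The first term is thus at most $G^2/(2\lambda)$, and the others sum to at most $\frac{G^2}{4\lambda}(1+\log T)$. □

## Appendix B

### Proof of Theorem 2

Use $Gw/\lambda$ as the variable and divide all losses and penalties by $\lambda$. This preserves $\kappa$ and the form of the algorithm, and it divides the regret by $\lambda$. We may therefore assume
$$
G=\lambda=1,\qquad\epsilon\ge1,\qquad\kappa=B+\epsilon^2\ge B+\epsilon\ge1.
$$
Below, $C$ denotes a universal constant that may change between occurrences. For $w\in\mathcal W$ and any index set $I$,
$$
\Big(\sum_{i\in I}(|w_i|+\epsilon)^2\Big)^{1/2}\le B+\epsilon\sqrt{|I|}\le\kappa+\sqrt{\kappa|I|}. \tag{9}
$$

Fix the first $n$ rounds and define
$$
S_n(w)=\sum_{\tau\le n}\phi_\tau(w)+2\|w\|^2,\qquad V_n(z)=\max_{w\in\mathcal W}\{\langle z,w\rangle-S_n(w)\}.
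$$
Let $m_n(z)$ be the maximizer, so that $w_t=m_{t-1}(s_{t-1}\zeta_t)$. By strong convexity, $m_n$ is continuous, $\nabla V_n=m_n$, and
$$
\Delta_n(z,v):=S_n(v)-\langle z,v\rangle+V_n(z)\ge2\|v-m_n(z)\|^2\qquad(v\in\mathcal W). \tag{10}
$$
We measure instability by
$$
\Sigma_n(z)=\max_{v\in\mathcal W}\Big\{2\|v-m_n(z)\|-\tfrac12\Delta_n(z,v)\Big\}.
$$
Eq. (10) implies $\Sigma_n\le1$.

In the next three lemmas $n\ge1$ is fixed and is dropped from the notation, and $m_i$ denotes a coordinate of $m$. Put
$$
K=[-2s,2s]^d,\qquad F=\sum_{\tau\le n}f_\tau,\qquad\Lambda=\sum_{\tau\le n}\theta(w_\tau).
$$
Then $\Lambda_i\ge n/\kappa\ge8s$ for all $i$. We write $z^{i\to a}$ for $z$ with coordinate $i$ replaced by $a$. Finally, $\xi$ and $\xi'$ are independent vectors with independent coordinates of density $p$, and
$$
q=\mathbb EQ\big(m(s\xi),m(s\xi')\big).
$$

The first lemma says that a few coordinates of $z$ certify the solution.

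**Lemma 1.** *For each $z\in K$ there is a set $A(z)$ of at most $4\kappa$ indices, containing the support of $m(z)$, with the following property. If $z'\in K$ agrees with $z$ on $A(z)$, then $m(z')=m(z)$ and $V(z')=V(z)$.*

**Proof.** A point $x\in\mathcal W$ equals $m(z)$ if and only if
$$
z_i=g_i+\Lambda_ib_i+(4+\mu)x_i\quad\text{for all }i, \tag{11}
$$
for some $g\in\partial F(x)$, $b\in\partial\|\cdot\|_1(x)$ and $\mu\ge0$, where $\mu=0$ if $\|x\|<B$. Fix such a representation and set $A=\{i:|g_i|>\Lambda_i/2\}$.

For $i\notin A$ we have $|z_i-g_i|\le3\Lambda_i/4$, so Eq. (11) forces $x_i=0$. Now let $z'\in K$ agree with $z$ on $A$. For $i\notin A$, replace $b_i$ by $(z_i'-g_i)/\Lambda_i\in[-1,1]$. Then Eq. (11) holds for $z'$ with the same $x$, so $m(z')=x$. Since $\langle z',x\rangle=\langle z,x\rangle$, also $V(z')=V(z)$.

It remains to bound $j=|A|$, and we may assume $j\ge1$. The Cauchy–Schwarz inequality gives $\sum_{i\in A}\theta_i(w)\ge j^2/(B\sqrt j+\epsilon j)$ for all $w\in\mathcal W$. As $\|g\|\le n$,
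$$
\frac{nj^2}{B\sqrt j+\epsilon j}\le\sum_{i\in A}\Lambda_i\le2n\sqrt j.
$$
Hence $j\le2B+2\epsilon\sqrt j\le2B+2\epsilon^2+j/2$, that is, $j\le4\kappa$. □

The function $Q$ sees only magnitudes. The next lemma shows that it nevertheless controls the signed iterates.

**Lemma 2.** *(i) For $z,z'\in K$,*
$$
\|m(z)-m(z')\|_1\le6\kappa\sqrt{Q(m(z),m(z'))}.
$$
*(ii) If $\mathbb E\eta(\xi_1)=0$ and $M=\mathbb E\eta(\xi_1)^4<\infty$, then*
$$
\sum_i\mathbb E\big[\eta(\xi_i)m_i(s\xi)\big]\le3\kappa M^{1/4}\sqrt q.
$$

**Proof.** Let $x=m(z)$, $x'=m(z')$ and $O=\{i:x_ix_i'<0\}$. Subtract the two instances of Eq. (11) and use the monotonicity of subdifferentials and normal cones:
$$
4s\sum_{i:z_i\ne z_i'}|x_i-x_i'|\ \ge\ \langle z-z',x-x'\rangle\ \ge\ \sum_i\Lambda_i(b_i-b_i')(x_i-x_i')\ \ge\ 16s\sum_{i\in O}|x_i-x_i'|. \tag{12}
$$
Thus $O$ carries at most a quarter of $\|x-x'\|_1$, and $\|x-x'\|_1\le\frac43\big\||x|-|x'|\big\|_1$. The two supports together have at most $8\kappa$ elements. Cauchy–Schwarz and Eq. (9) give $\big\||x|-|x'|\big\|_1\le4\kappa\sqrt{Q(x,x')}$, which proves (i).

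For (ii), apply Eq. (12) to points that differ only in coordinate $i$. It shows that $a\mapsto m_i(z^{i\to a})$ cannot take both signs on $[-2s,2s]$. Let $\chi_i(z)\in\{-1,0,1\}$ be the sign of its non-zero values, with $\chi_i(z)=0$ if there are none. Then:

- $\chi_i(z)$ does not depend on $z_i$;
- $m_i(z)=\chi_i(z)|m_i(z)|$;
- $\sum_i|\chi_i(z)|\le4\kappa$, because Lemma 1 gives $\chi_i(z)=0$ for $i\notin A(z)$.

Now put $x=m(s\xi)$, $x'=m(s\xi')$, $\chi_i=\chi_i(s\xi)$ and $\eta_i=\eta(\xi_i)$. The variable $\eta_i$ is centred and independent of the pair $(\chi_i,x')$. By Cauchy–Schwarz,
$$
\sum_i\mathbb E\,\eta_ix_i=\sum_i\mathbb E\,\eta_i\chi_i\big(|x_i|-|x_i'|\big)\le\sqrt q\,\Big(\mathbb E\sum_i|\chi_i|\,\eta_i^2\,(|x_i|+\epsilon)(|x_i'|+\epsilon)\Big)^{1/2}.
$$
By Cauchy–Schwarz again, the same independence and Eq. (9), the last expectation is at most
$$
\Big(\mathbb E\sum_i|\chi_i|(|x_i|+\epsilon)^2\Big)^{1/2}\Big(M\,\mathbb E\sum_i|\chi_i|(|x_i'|+\epsilon)^2\Big)^{1/2}\le9\kappa^2\sqrt M.\qquad\square
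$$

We can now bound the instability in terms of $q$.

**Lemma 3.** *If $n\ge64\kappa^2$, then $\mathbb E\,\Sigma(s\xi)\le C\kappa\sqrt{q/n}+C\kappa^2/n$.*

**Proof.** Here $s=\sqrt n\ge8\kappa\ge8$.

*Reduction to random signs.* Let $\sigma$ be a vector of independent uniform signs. Hölder's inequality and $\mathbb E\langle\sigma,y\rangle^4\le3\|y\|^4$ give
$$
\mathbb E|\langle\sigma,y\rangle|\ge\|y\|/\sqrt3. \tag{13}
$$
Let $x=m(z)$ and $v\in\mathcal W$. Testing the maximum that defines $V(z+7\sigma)$ at $v$ and at $x$ gives
$$
V(z+7\sigma)-V(z)-7\langle\sigma,x\rangle\ge\big(7\langle\sigma,v-x\rangle-\Delta(z,v)\big)_+ .
$$
By symmetry and $\Delta\ge0$, the right side has mean $\frac12\mathbb E\big(7|\langle\sigma,v-x\rangle|-\Delta(z,v)\big)_+$. By Eq. (13), this is at least $2\|v-x\|-\frac12\Delta(z,v)$. Hence
$$
\Sigma(z)\le\mathbb E_\sigma V(z+7\sigma)-V(z). \tag{14}
$$

*Interpolation.* Define
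$$
p_s(a)=\frac1sp\Big(\frac as\Big),\qquad\nu(a)=\frac{p_s(a+7)+p_s(a-7)}2-p_s(a).
$$
Both $\nu$ and $p_s''$ are supported in $[-2s,2s]$ and have integral zero. Taylor's formula with integral remainder gives
$$
\|\nu\|_{L^1}\le Cs^{-2},\qquad\big\|\nu-\tfrac{49}2p_s''\big\|_{L^1}\le Cs^{-3}. \tag{15}
$$
For $r\in[0,1]$, the function $p_s+r\nu$ is a probability density. Let $J(r)=\mathbb EV(Z)$, where $Z\in K$ has independent coordinates with this density. Then $J$ is a polynomial in $r$, and Eq. (14) gives
$$
\mathbb E\,\Sigma(s\xi)\le J(1)-J(0)\le J'(0)+\tfrac12\max_{[0,1]}|J''|. \tag{16}
$$

*First derivative.* With $Z=s\xi$,
$$
J'(0)=\mathbb E\int\sum_i\big[V(Z^{i\to a})-V(Z)\big]\nu(a)\,da.
$$
By Lemma 1, at most $4\kappa$ of the brackets are non-zero. Each is at most $4sB$ in absolute value, since $V$ is $B$-Lipschitz. By Eq. (15), replacing $\nu$ by $\frac{49}2p_s''$ therefore changes the expression by at most $C\kappa B/s^2$.

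Let $\eta(a)=-p'(a)/p(a)=8a/(1-a^2)$ on $(-1,1)$. It is centred and has a finite fourth moment under $p$. Integration by parts and Lemma 2(ii) give
$$
\sum_i\mathbb E\int V(Z^{i\to a})p_s''(a)\,da=\frac1s\sum_i\mathbb E\big[\eta(\xi_i)m_i(s\xi)\big]\le\frac{C\kappa\sqrt q}s.
$$
Thus $J'(0)\le C\kappa\sqrt q/s+C\kappa^2/s^2$.

*Second derivative.* Since $\int\nu=0$,
$$
J''(r)=\mathbb E\iint\sum_{i\ne j}\big[V(Z^{i\to a,\,j\to b})-V(Z^{i\to a})-V(Z^{j\to b})+V(Z)\big]\nu(a)\nu(b)\,da\,db.
$$
Fix $Z$, $a$ and $b$. By Lemma 1, the bracket vanishes in each of the following cases:

- neither $i$ nor $j$ lies in $A(Z)$;
- $j\notin A(Z)\cup A(Z^{i\to a})$;
- $i\notin A(Z)\cup A(Z^{j\to b})$.

So a non-zero bracket has one index in $A(Z)$, and that index leaves at most $8\kappa$ choices for the other. There are at most $64\kappa^2$ such ordered pairs, and each bracket is at most $8sB$ in absolute value. By Eq. (15) and $B\le s$,
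$$
|J''(r)|\le C\kappa^2B/s^3\le C\kappa^2/s^2.
$$
Substituting both estimates into Eq. (16) proves the lemma. □

We now prove the theorem. The sparsity claim follows from $w_1=0$ and Lemma 1.

*Step 1: a pathwise decomposition.* Let $\xi$ be independent of the whole run, and put
$$
v_t=m_{t-1}(s_{t-1}\xi),\quad r_t=\|v_{t+1}-v_t\|,\quad D_t=\Delta_{t-1}(s_{t-1}\xi,v_{t+1}),\quad\dot s_t=s_t-s_{t-1}.
$$
The functions $\phi_t$ are still those generated by the actual iterates $w_t$. The sequence $s_t$ is increasing and concave with $s_0=0$, so
$$
0\le\dot s_t\le s_t/t=\min\{1/(8\kappa),1/\sqrt t\}. \tag{17}
$$

The point $v_{t+1}$ minimizes $H_t=S_t-s_t\langle\xi,\cdot\rangle$ over $\mathcal W$, and
$$
H_t(v_{t+1})-H_{t-1}(v_t)=D_t+\phi_t(v_{t+1})-\dot s_t\langle\xi,v_{t+1}\rangle.
$$
Sum over $t$ and use $H_0(v_1)=0$ and $H_T(v_{T+1})\le H_T(u)$. For every $u\in\mathcal W$ we obtain
$$
\mathbf R_T(u)\le2B^2-s_T\langle\xi,u\rangle+\sum_{t=1}^T\big[\phi_t(w_t)-\phi_t(v_{t+1})-D_t+\dot s_t\langle\xi,v_{t+1}\rangle\big]. \tag{18}
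$$

We replace $v_{t+1}$ by $v_t$ in the bracket. Both points have at most $4\kappa$ non-zeros, so
$$
\dot s_t\langle\xi,v_{t+1}-v_t\rangle\le\frac{\sqrt{8\kappa}}{8\kappa}\,r_t\le r_t.
$$
Next write $\theta(w_t)=\theta(v_t)+(\theta(w_t)-\theta(v_t))$. Apply Eq. (3) to the first part and Young's inequality to the second:
$$
\phi_t(v_t)-\phi_t(v_{t+1})\le r_t+P(v_t)-P(v_{t+1})+\tfrac14\|\theta(w_t)-\theta(v_t)\|^2+r_t^2.
$$
The terms in $P$ sum to $-P(v_{T+1})\le0$. By Eq. (10),
$$
2r_t+r_t^2-D_t\le2r_t-\tfrac12D_t\le\Sigma_{t-1}(s_{t-1}\xi).
$$
Insert these estimates into Eq. (18) and average over $\xi$ alone. For every realization of the run,
$$
\max_{u\in\mathcal W}\mathbf R_T(u)\le2B^2+\sum_{t=1}^T(X_t+Y_t), \tag{19}
$$
where
$$
\begin{aligned}
X_t&=\mathbb E_\xi\big[\phi_t(w_t)-\phi_t(v_t)+\tfrac14\|\theta(w_t)-\theta(v_t)\|^2\big],\\
Y_t&=\mathbb E_\xi\big[\Sigma_{t-1}(s_{t-1}\xi)+\dot s_t\langle\xi,v_t\rangle\big].
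\end{aligned}
$$

*Step 2: the terms $Y_t$.* Let $\mathbb E_t$ denote expectation conditional on $f_1,\dots,f_t$ and $\zeta_1,\dots,\zeta_{t-1}$. Under this conditioning, $w_t$ and $v_t$ are independent and identically distributed. Put $q_t=\mathbb E_tQ(w_t,v_t)$.

Lemma 2(ii) with $\eta(a)=a$ gives $\mathbb E_\xi\langle\xi,v_t\rangle\le3\kappa\sqrt{q_t}$. This also holds for $t=1$, where $v_1=w_1=0$. If $t-1<64\kappa^2$, then $\Sigma_{t-1}\le1$ and Eq. (17) give
$$
Y_t\le1+\tfrac38\sqrt{q_t}\le\frac{q_t}8+2.
$$
If $t-1\ge64\kappa^2$, then Lemma 3 and Eq. (17) give
$$
Y_t\le C\kappa\sqrt{\frac{q_t}{t-1}}+\frac{C\kappa^2}{t-1}\le\frac{q_t}8+\frac{C\kappa^2}{t-1}.
$$
Since $B\le\kappa$, Eq. (19) becomes
$$
\max_{u\in\mathcal W}\mathbf R_T(u)\le C\kappa^2\log\Big(2+\frac T{\kappa^2}\Big)+N_T,\qquad N_T=\sum_{t=1}^T\Big(X_t+\frac{q_t}8\Big). \tag{20}
$$

*Step 3: the terms $X_t$.* Because $\epsilon\ge1$, each $\theta_i$ is 1-Lipschitz in $w_i$ with values in $[0,1]$, and
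$$
\|\theta(w)-\theta(v)\|^2\le\min\{Q(w,v),\|w-v\|_1\}.
$$
We have $\mathbb E_t[f_t(w_t)-f_t(v_t)]=0$, so Eq. (8) gives
$$
\mathbb E_tX_t\le-\frac{q_t}2+\frac{q_t}4=-\frac{q_t}4.
$$
Moreover, $|X_t|\le3\,\mathbb E_\xi\|w_t-v_t\|_1$. Lemma 2(i) and Jensen's inequality give $\mathbb E_tX_t^2\le324\kappa^2q_t$. Both $w_t$ and $v_t$ have $l_1$-norm at most $2\sqrt\kappa B$, so $|X_t|\le12\kappa^2$.

Take $\alpha=1/(2592\kappa^2)$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\mathbb E_te^{\alpha X_t}\le1-\frac{\alpha q_t}4+324\alpha^2\kappa^2q_t=1-\frac{\alpha q_t}8\le e^{-\alpha q_t/8}.
$$
Thus $e^{\alpha N_T}$ is a non-negative supermartingale starting at 1. By the maximal inequality for such processes, with probability at least $1-\delta$ we have $N_T\le\alpha^{-1}\log(1/\delta)$ for all $T$. Also $\mathbb EN_T\le0$. Both regret bounds now follow from Eq. (20). □

## Appendix C

### Proof of Theorem 3

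We use losses and comparators that involve only the first coordinate. The learner's other coordinates can only increase its regret, so we may take $d=1$.

Use $w/B$ as the variable and divide losses and penalties by $GB/2$. The comparator set becomes $[-1,1]$, and the losses become $\max\{0,1-zw\}$ with $|z|\le2$. The parameters $\lambda$ and $\epsilon$ become $2\lambda/(GB)$ and $\epsilon/B$. In the new units,
$$
\omega:=\frac\lambda\epsilon\le\frac15,\qquad c=\frac{\lambda}{(1+\epsilon)^2}\le\frac\omega4,
$$
where $c$ is the constant in the statement.

*(a)* Let $\sigma_t$ be independent uniform signs and set $z_t=\theta(w_t)+\sigma_t/2\in[-1,1]$. For $u\in\{0,1\}$ we have $f_t(u)=1-z_tu$, while $f_t(w_t)\ge1-z_tw_t$. Hence
$$
\phi_t(w_t)-\phi_t(u)\ge(\theta(w_t)-z_t)(w_t-u)=\tfrac12\sigma_t(u-w_t).
$$
Since $\mathbb E\sigma_tw_t=0$, Eq. (13) gives
$$
\mathbb E\max_{u\in\{0,1\}}\mathbf R_T(u)\ge\tfrac14\,\mathbb E\Big|\sum_{t\le T}\sigma_t\Big|\ge\frac{\sqrt T}7.
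$$
Some choice of signs attains at least this value. The method is deterministic, so this choice defines a fixed sequence of losses. Multiplying by $GB/2$ proves (a).

*(b)* For $u\in[\frac12,1]$ put
$$
a(u)=\tfrac12+10c(1-u)-\theta(u)\in[\tfrac14,\tfrac34].
$$
Let $z$ have the following distribution:

- masses $a(u)/2$ at $-1$, $(1-a(u))/2$ at $1$, and $\omega$ at $2$;
- a continuous part $z=1/b$, where $b$ has density $10cb$ on $(\frac12,1)$;
- the remaining mass, $\frac12-\omega-\frac{15}4c>0$, at $0$.

The expected loss $\bar f$ is convex, and its derivative is $-\mathbb E[z\mathbf 1\{zw<1\}]$ wherever it exists. Consequently
$$
\bar f'(w)=10c(w-u)-\theta(u)\quad\text{on }(\tfrac12,1).
$$
The slope of $\bar f$ is at most $-2\omega$ to the left of $\frac12$ and is positive to the right of $1$.

The expected regret of one round played at $w$ is
$$
e(w)=\bar f(w)-\bar f(u)+\varphi(|w|),\qquad\varphi(r)=\frac{\lambda(r-u)}{r+\epsilon}.
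$$
For $w\in[\frac12,1]$,
$$
e(w)=\Big(5c-\frac\lambda{(w+\epsilon)(u+\epsilon)}\Big)(w-u)^2\ge c(w-u)^2.
$$
For $w>1$, both $\bar f$ and $\varphi$ increase, so $e(w)\ge e(1)$. For $w<\frac12$,
$$
\varphi(\tfrac12)-\varphi(|w|)=\frac{\lambda(u+\epsilon)(\frac12-|w|)}{(\frac12+\epsilon)(|w|+\epsilon)}\le2\omega(\tfrac12-w)\le\bar f(w)-\bar f(\tfrac12),
$$
so $e(w)\ge e(\frac12)$. If $\hat w_t$ is the projection of $w_t$ onto $[\frac12,1]$, it follows that
$$
\mathbb E\,\mathbf R_T(u)\ge c\sum_{t=1}^T\mathbb E(\hat w_t-u)^2. \tag{21}
$$

We apply the van Trees inequality [19]. Consider a smoothly parametrized family on a compact interval with Fisher information at most $I$ per observation. Let the prior density be smooth, vanish at the endpoints and have Fisher information $I_0$. The inequality states that every estimator based on $n$ independent observations has Bayes mean squared error at least $1/(nI+I_0)$. It extends to randomized estimators by conditioning on their randomness.

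In our family only the masses at $\pm1$ depend on $u$, and $a'(u)=-10c+\lambda/(u+\epsilon)^2\in[-10c,0]$. The information is therefore
$$
\frac{a'(u)^2}{2a(u)(1-a(u))}\le267c^2.
$$
The prior $4\sin^2(2\pi u)$ on $[\frac12,1]$ has $I_0=16\pi^2<267$. The estimator $\hat w_t$ uses $t-1$ observations, so the prior average of Eq. (21) is at least
$$
\frac c{267}\sum_{n=0}^{T-1}\frac1{1+c^2n}\ge\frac{\log(1+c^2T)}{267c}.
$$
Some $u$ attains at least this value. Multiplying by $GB/2$ proves (b). □

### Proof of Corollary 1

We return to the original units. The deterministic claim follows from Theorem 3(a) and from Theorem 1(a) with $\rho=0$ and $\gamma=\sqrt2G/B$.

Put $k=GB/\lambda$. The assumptions give $k\le\kappa\le2k$. They also give $\epsilon^2\le\lambda B/G\le\epsilon B/10$, so $\epsilon\le B/10$ and $c\ge1/k$. For $T\ge k^2$, Theorem 2 and Theorem 3(b) therefore bound the randomized minimax value above and below by universal multiples of $\lambda k^2\log(1+T/k^2)$. □
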